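# NP-Hardness of Learning DNF with Membership Queries by Circuits of Any Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman proved that DNF formulae are NP-hard to PAC learn with membership queries when the hypothesis must be a DNF formula or an OR of halfspaces. He asked how far the restriction on the hypothesis can be relaxed. We prove that, for every constant $d$, the problem remains NP-hard under randomized reductions when the hypothesis may be any polynomial-size AND/OR circuit of depth $d$. This holds even if only an inverse-polynomial advantage over random guessing is required. For constant advantage, the learner may also place up to $n^{1/4}$ threshold and modular gates, in any number of levels, on top of such a circuit.

Our results are in the distribution-free model, and they persist when the learner is given a circuit for the target and a sampler for the distribution. The proof uses an encoding whose validity is checked by constraints on four bits. On valid inputs, a DNF formula built from an NP witness can read through any constant number of applications of the encoding. When no witness exists, each application simplifies the hypothesis.

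## 1 Introduction

Valiant [29] asked whether DNF formulae can be learned in polynomial time, with or without membership queries (MQs). One way to approach the question is to prove NP-hardness for increasingly expressive hypotheses. Alekhnovich *et al.* [2] did so for learners that use random examples and output a DNF formula or an OR of halfspaces. Feldman [13] obtained the same conclusion for learners with MQs. He named the relaxation of the restrictions on the hypothesis as the more important direction for further work, with general circuits as the final goal.

Queries place a severe requirement on a reduction. It has to evaluate the target at any point the learner chooses, without knowing the NP witness from which the small DNF formula is built. The points outside the support of the distribution therefore need values that are independent of the witness, and these values must not make the formula large.

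We meet this requirement for hypotheses of every constant depth. An *augmented depth-$d$ circuit* on $n$ variables is an AND/OR circuit of depth $d$, on top of which sit at most $n^{1/4}$ threshold and modular gates (see Section 2).

**Theorem 1.1** *Let $d\ge1$, $0<\epsilon<1/2$ and $\zeta>0$ be constants. If $\mathsf{NP}\neq\mathsf{RP}$, then no polynomial-time algorithm with membership queries PAC learns $n$-term DNF formulae on $n$ variables, over all distributions, in either of the following senses:*

1. *with error $\epsilon$, by augmented depth-$d$ circuits;*
2. *with error $1/2-n^{-\zeta}$, by depth-$d$ circuits.*

The AND/OR part of the hypothesis is limited in size only by the learner's running time. Part 1 thus covers decision lists, weighted votes of polynomially many decision trees, and signs of polynomials with polynomially many monomials, of any degree. If $\mathsf{NP}=\mathsf{RP}$, then DNF formulae are properly learnable by Occam's razor [7], so for $d\ge2$ the assumption is also necessary.

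The reduction constructs the target explicitly. It therefore also gives a statement about multi-level logic synthesis.

**Theorem 1.2** *(informal) Fix constants $d$ and $C$. Given a circuit computing $f:\{0,1\}^n\to\{0,1\}$ and a sampler for a distribution $D$, it is NP-hard under randomized reductions to distinguish between two cases:*

- *$f$ equals an $n$-term DNF formula on the entire cube;*
- *no depth-$d$ circuit of size $n^C$ agrees with $f$ with probability more than $1/2+n^{-C}$ under $D$.*

The formula in the first case is the OR of a 4-DNF formula and a DNF formula with only negative literals. Each of these two classes is, on its own, properly learnable with MQs [29].

### 1.1 Relation to Other Work

Pitt and Valiant [25] proved the first hardness results for learning DNF formulae with a bounded number of terms. After [2], Khot and Saket [21] showed that weakly learning 2-term DNF with constantly many terms is NP-hard. Ghoshal and Saket [15] extended this to arbitrary functions of constantly many halfspaces. Hirahara [16] proved NP-hardness of learning programs, with a small gap between the sizes of target and hypothesis. Cavalar *et al.* [9] treat monotone hypotheses under an exponential-time assumption. These results concern learning from random examples.

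With MQs, Koch, Strassle and Tan [22] proved NP-hardness of learning decision trees by trees of essentially optimal size. For DNF targets and hypotheses of arbitrary polynomial size, the strongest NP-hardness result with MQs that we know in the literature is Feldman's [13]. Theorem 1.1 contains his result for DNF hypotheses. It does not contain his extension to ORs of polynomially many halfspaces. On the algorithmic side, Alman *et al.* [3] use MQs to learn, in quasi-polynomial time, DNF formulae whose terms all have the same length.

Hardness for unrestricted hypotheses is known under average-case and cryptographic assumptions [10, 11, 30]. Applebaum, Barak and Xiao [6] give obstacles to deriving it from NP-hardness. Angluin and Kharitonov [5] use digital signatures to make MQs useless for learning DNF. As observed in [13], their transformation does not preserve the form of the hypothesis. We borrow their device of including a computation transcript in each example, but we use no cryptography.

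Several other ideas have earlier sources. Our gadget builds on the reduction from label cover to red-blue set cover [8]. Union-free families were used in [13] to embed covering problems in the cube. We simplify circuits by random restrictions and projections, following [14, 27], with an induction on width as in [14, 28]. Simplifying only on consistent assignments goes back to Ajtai [1]. Hardness has been transferred from one depth to the next in formula minimization [18] and in proof search [23]. Locally checkable proofs that hide information from shallow circuits appear in [19].

### 1.2 Outline and Organization

The basic operation is a *lift*. It turns a system of local Boolean constraints into a larger system whose solutions encode those of the original. Each constraint is replaced by a table of satisfying rows, one of which is selected as the real one. Each variable also receives *hint* bits, indexed by local views of a PCP and partly overwritten by noise.

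A correct PCP proof identifies a set of hints whose OR equals the variable. Since an OR of ORs is an OR, a small DNF formula can decode many nested lifts at once. This works on every solution of the lifted system, including solutions chosen by the learner. We give all non-solutions the value 1, and so can answer every query.

If there is no correct proof, an OR of hints is almost always either fixed by the noise or unaffected by the encoded variable. We use this to show that a random encoding reduces the width of any DNF formula by one, apart from a function of constantly many variables.

Two difficulties arise. First, independent noise for all variables would destroy the small DNF formula. We therefore share polylogarithmically many layers of noise among the variables according to a union-free family. Second, the test of validity is itself a narrow DNF formula, and the encoding must preserve it. Our width reduction accordingly holds only on solutions of the system.

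Section 3 constructs the hints and the noise. Section 4 defines and analyzes the lift. Section 5 iterates it and proves the theorems.

## 2 Preliminaries

The *width* of a DNF formula is the largest number of literals in a term. A formula of width 0 is a constant. A *$p$-junta* is a function that depends on at most $p$ variables. Logarithms are to base 2.

A *depth-$d$ circuit* has unbounded fan-in AND and OR gates, with at most $d$ of them on any path. Negations are free. An *augmented depth-$d$ circuit* on $n$ variables has a *lower part*, which is a depth-$d$ circuit with any number of outputs, and a sequence of at most $n^{1/4}$ *upper gates*. An upper gate may read any variables, lower gates and earlier upper gates. On inputs $g_i$, it tests one of the following conditions:

- $\sum_i a_ig_i\ge\theta$, for real $a_i,\theta$;
- $\sum_i a_ig_i\equiv\theta\pmod\mu$, for integers $a_i,\theta$ and $2\le\mu\le n$.

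The *size* of a circuit is its number of gates.

A *system* $\Phi$ is a list of constraints on Boolean variables. Each constraint $\varphi$ involves at most four variables and has a nonempty set $\mathrm{Sat}(\varphi)$ of satisfying assignments. For each variable $v$, the list includes a designated always-true constraint $\varphi_v$ on $v$ alone. The *size* of $\Phi$ is the length of the list, and can be increased by repeating constraints. We write $\mathrm{Sol}(\Phi)$ for the set of solutions, and $z|_\varphi$ for the restriction of an assignment $z$ to the variables of $\varphi$.

### 2.1 Learning Model

A learner for a target $f$ and a distribution $D$ can draw examples $(x,f(x))$ with $x\sim D$, and can ask for $f(x)$ at any $x$. It *learns with error $\epsilon$* if, for every target in the class and every $D$, with probability at least $3/4$ it outputs an $h$ with $\Pr_D[h\ne f]\le\epsilon$. The hypothesis is written out explicitly, with rational weights.

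Our samplers draw uniformly from finite sets. Implementing them with fair coins introduces an exponentially small error, which we ignore.

### 2.2 Tools

We use three known results. The first is the low-error PCP theorem of Raz and Safra [26]; see also [12] and [13, Theorem 4.14].

**Theorem 2.1** *There is a constant $q$ such that the following holds for every constant $a$. A 3-CNF formula $\psi$ can be mapped in polynomial time to a list of $N\ge|\psi|$ tests, each reading at most $q$ positions of a proof over an alphabet $\Sigma$ of size polylogarithmic in $N$. If $\psi$ is satisfiable, some proof passes all the tests. Otherwise, every proof passes at most a fraction $\lceil\log N\rceil^{-a}$ of them.*

The second follows by powering an explicit expander and applying the hitting property of random walks [17].

**Theorem 2.2** *For $2\le L\le N$, one can construct in polynomial time a regular multigraph on $[N]$, of degree between $L$ and $L^{O(1)}$, with the following property. A random walk of $r$ steps from a uniform vertex stays inside any given set of density at most $\beta$ with probability at most $(\beta+1/L)^r$.*

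The third concerns union-free families [20]; see [13, Theorem 4.3].

**Theorem 2.3** *For every constant $k$, one can construct in time $\mathrm{poly}(m)$ a family of $m$ subsets of a set of size $O(k^2\log m)$, none of which is contained in the union of $k$ or fewer others.*

From now on, fix $\psi$ and apply Theorem 2.1 with $a=12q+1$. Put
$$L=\lceil\log N\rceil,\qquad K=L^6 .$$
Then $|\Sigma|\le L^{O(1)}$ with an absolute exponent, and the soundness error is at most $K^{-2q}/L$. We call the elements of $\Sigma$ *labels*. By padding $\psi$, we may assume that $N$ is sufficiently large in terms of all constants.

## 3 From a Proof System to a Covering Gadget

Let $\delta$ satisfy $N^{-O(1)}\le\delta\le1/N$, and let $r$ be the least integer with $(3/L)^r\le\delta$. For $L\ge9$ we have $1/\delta\le L^r\le L/\delta^2$. Identify the tests with the vertices of the graph in Theorem 2.2, and let $W$ be the set of walks of $r$ steps. In particular, $|W|\ge1/\delta$.

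A *view* on a walk $w$ is an assignment of labels to the positions read by the tests of $w$ that passes all of those tests. A *cell on $w$* is a triple $c=(w,a,\kappa)$, where $a$ is a view on $w$ and $\kappa\in[K]$. The numbers of walks and of cells are both at most
$$N\cdot L^{O(r)}\cdot|\Sigma|^{q(r+1)}\cdot K\le\delta^{-O(1)}. \tag{1}$$
The final exponent in (1) is an absolute constant.

A *mark* is a pair $(e,h)$. Here $e$ is a test, and $h$ assigns an element $h(u,\alpha)\in[K]$ to each position $u$ of $e$ and each label $\alpha$. The mark *covers* the cell $(w,a,\kappa)$ if some position $u$ of $e$ is assigned by $a$ and satisfies $h(u,a(u))=\kappa$.

A *layer* is a list of $L^3$ marks, and it covers every cell that one of its marks covers. In a random layer the marks are independent, each with $e$ and then $h$ chosen uniformly.

**Lemma 3.1**

1. *If $\psi$ is satisfiable, there are sets of cells $I_1,\dots,I_K$, each containing a cell on every walk, such that every mark covers cells from at most $q$ of these sets.*
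2. *If $\psi$ is unsatisfiable, then for every set $J$ of cells, a random layer $Y$ and an independent uniform walk $w$ satisfy*
$$\Pr[\,Y\text{ covers no cell of }J,\text{ and }J\text{ has a cell on }w\,]\le\delta .$$

**Proof:** For part 1, let $\pi$ be a proof that passes all tests, and put $I_\kappa=\{(w,\pi|_w,\kappa):w\in W\}$. A mark $(e,h)$ can cover a cell of $I_\kappa$ only if $\kappa=h(u,\pi(u))$ for one of the at most $q$ positions $u$ of $e$.

For part 2, let $\Lambda_u$ be the set of labels given to position $u$ by the views that occur in $J$. Call a test *crowded* if it reads a position $u$ with $|\Lambda_u|\ge K^2$.

Suppose that at least a fraction $1/L$ of the tests are crowded. If $|\Lambda_u|\ge K^2$, then for some $\kappa$, at least $K$ different labels of $u$ occur in cells of $J$ with third component $\kappa$. A random mark therefore covers a cell of $J$ with probability at least
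$$\frac1L\left(1-(1-1/K)^K\right)\ge\frac1{2L}.$$
So $Y$ covers no cell of $J$ with probability at most $\exp(-L^2/2)\le\delta$.

Now suppose that fewer than a fraction $1/L$ of the tests are crowded. Call a test *supported* if it can be passed using labels from the sets $\Lambda_u$. Form a proof by choosing a uniform label independently from each nonempty $\Lambda_u$, and arbitrary labels elsewhere. Each supported test that is not crowded is passed with probability at least $K^{-2q}$. By soundness, such tests make up at most a fraction $1/L$ of all tests.

The supported tests thus have density at most $2/L$. If $J$ has a cell on $w$, then every test of $w$ is supported. By Theorem 2.2, this has probability at most $(3/L)^r\le\delta$. □

## 4 Lifting a System of Constraints

Throughout this section, $t,k\ge1$ are integer constants, and $\Phi$ is a system of size $m$ with $N\le m\le N^{O(1)}$. We use the gadget of Section 3 with
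$$\delta=m^{-(t+2)} .$$

### 4.1 The Construction

By Theorem 2.3, we can give each variable $v$ of $\Phi$ a set $P_v\subseteq[L^2]$ that is not contained in the union of $tk$ or fewer of the other sets.

A *seed* consists of a walk $w_\varphi\in W$ for each constraint $\varphi$, together with layers $Y_1,\dots,Y_{L^2}$. It determines two kinds of bits:

- the *selector* $s_{\varphi,w}$ is 1 exactly when $w=w_\varphi$;
- the *noise bit* $\nu_{v,c}$ is 1 exactly when some layer $Y_i$ with $i\in P_v$ covers the cell $c$.

Represent seeds by binary strings of a fixed length. An out-of-range field is read as a default value, so that every string denotes a seed. Let $\Gamma$ be the straightforward fan-in-two circuit that computes all selectors and noise bits from the string.

The lifted system $\Phi'=\mathrm{Lift}_{t,k}(\Phi)$ has three kinds of variables:

- a *static* variable for each input and gate of $\Gamma$, including the selectors and noise bits;
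- a *table* variable $\tau_{\varphi,w,v}$ for each constraint $\varphi$, walk $w$, and variable $v$ of $\varphi$;
- a *hint* variable $x_{v,c}$ for each variable $v$ and cell $c$.

We call $(\tau_{\varphi,w,v})_v$ row $w$ of the table of $\varphi$. Besides the designated always-true constraints, $\Phi'$ has the following constraints.

**(C1)** Each gate of $\Gamma$ has the correct value.

**(C2)** Each row of the table of $\varphi$ lies in $\mathrm{Sat}(\varphi)$.

**(C3)** For each $\varphi$, each variable $v$ of $\varphi$, and all $w,w'\in W$,
$$s_{\varphi,w}\wedge s_{\varphi_v,w'}\ \Longrightarrow\ \tau_{\varphi,w,v}=\tau_{\varphi_v,w',v}.$$

**(C4)** For each $v$, each $w$, and each cell $c$ on $w$,
$$x_{v,c}=\nu_{v,c}\vee(s_{\varphi_v,w}\wedge\tau_{\varphi_v,w,v}).$$

Each constraint involves at most four variables. By (1), the size of $\Phi'$ is bounded by a fixed polynomial in $m$ and $1/\delta$. Hence there is an absolute integer constant $b$ such that this size is at most $m^{bt}$ for large $N$. We pad $\Phi'$ to size exactly $m^{bt}$.

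**Decoding.** By (C1), a solution $z'$ of $\Phi'$ specifies a seed and carries that seed's selectors and noise bits. Define $z=\mathrm{Dec}(z')$ by letting $z_v$ be the entry in the selected row of the table of $\varphi_v$. By (C3), the selected row of the table of any $\varphi$ is $z|_\varphi$. So $z\in\mathrm{Sol}(\Phi)$ by (C2). By (C4),
$$x_{v,c}=\nu_{v,c}\vee\big(z_v\wedge[\,c\text{ is on }w_{\varphi_v}]\big). \tag{2}$$

**Encoding.** Let $\rho$ consist of the following independent choices:

- a uniform walk $w_\varphi$ for each $\varphi$;
- random layers $Y_1,\dots,Y_{L^2}$;
- for each $\varphi$, a table $U_\varphi$ whose rows are independent and uniform in $\mathrm{Sat}(\varphi)$.

For $z\in\mathrm{Sol}(\Phi)$, define $\mathrm{Enc}_\rho(z)$ as follows. The static variables record the computation of $\Gamma$ on a canonical string for the seed. The table of $\varphi$ is $U_\varphi$, with row $w_\varphi$ replaced by $z|_\varphi$. The hints are given by (2). The result is a solution of $\Phi'$ that decodes to $z$.

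We say that $\tau_{\varphi,w,v}$ and $x_{v,c}$ *belong to* $v$. Once $\rho$ is fixed, every static variable is a constant, and every variable belonging to $v$ is either a constant or equal to $z_v$. In particular, composition with $\mathrm{Enc}_\rho$ takes $p$-juntas to $p$-juntas.

### 4.2 Decoding with a Witness

The next lemma holds for every solution of $\Phi'$, however its seed was chosen. This is what will let us answer membership queries.

**Lemma 4.1** *Suppose that $\psi$ is satisfiable. Let $G$ be a DNF formula over the variables of $\Phi$ with only negative literals. There is a DNF formula $G'$ with only negative literals, and at most $K$ times as many terms, such that $G'(z')=G(\mathrm{Dec}(z'))$ for all $z'\in\mathrm{Sol}(\Phi')$.*

**Proof:** Take $I_1,\dots,I_K$ from Lemma 3.1. Replace each term $T=\bigwedge_{v\in V}\bar z_v$ of $G$ by the $K$ terms
$$T_\kappa=\bigwedge_{v\in V}\ \bigwedge_{c\in I_\kappa}\bar x_{v,c},\qquad\kappa\in[K].$$

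Let $z=\mathrm{Dec}(z')$. If $T(z)=0$, then $z_v=1$ for some $v\in V$. Each $I_\kappa$ has a cell on $w_{\varphi_v}$, so every $T_\kappa$ is false by (2).

Suppose that $T(z)=1$. The seed of $z'$ contains $L^5$ marks, which together cover cells from at most $qL^5<K$ of the sets $I_\kappa$. Choose $\kappa$ such that no cell of $I_\kappa$ is covered. Then $T_\kappa$ is true by (2). □

### 4.3 Reducing the Width without a Witness

**Lemma 4.2** *Suppose that $\psi$ is unsatisfiable. Let $G$ be a DNF formula of width at most $t$ over the variables of $\Phi'$. With probability at least $1-m^{-k}$ over $\rho$, there are a DNF formula $G_0$ of width at most $t-1$ and a $4tk$-junta $g$ such that*
$$G(\mathrm{Enc}_\rho(z))=G_0(z)\vee g(z)\qquad\text{for all }z\in\mathrm{Sol}(\Phi).$$

**Proof:** Call a term *spread* if it has exactly $t$ literals, none of them static, and they belong to $t$ different variables of $\Phi$. After the substitution $\mathrm{Enc}_\rho$, any other term is a constant or a term in at most $t-1$ variables. These other terms form $G_0$. It remains to treat the spread terms.

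Partition the non-static literals into *columns*, each of which has a constraint of $\Phi$ as its *owner*.

- For each $\varphi$ and each variable $v$ of $\varphi$, the literals on the variables $\tau_{\varphi,w,v}$, $w\in W$, form a *table column* owned by $\varphi$.
- For each $v$, the literals $x_{v,c}$ form one *hint column* and the literals $\bar x_{v,c}$ form another. Both are owned by $\varphi_v$.

There are at most $6m$ columns. The *type* of a spread term is the set of $t$ columns containing its literals. For a type $B$, let $G_B$ be the OR of the terms of that type, and let $\mathrm{own}(B)$ be the set of owners of its columns.

All columns owned by $\varphi_v$ belong to $v$. Consequently, if $B$ contains a hint column of $v$, it contains no other column owned by $\varphi_v$.

For $\sigma\in\mathrm{Sat}(\varphi)$, evaluate the columns owned by $\varphi$ as in the encoding, with $\sigma$ in place of $z|_\varphi$. Doing this separately for each owner turns $G_B$ into a function
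$$F_B:\prod_{\varphi\in\mathrm{own}(B)}\mathrm{Sat}(\varphi)\to\{0,1\}.$$
For every solution $z$, we have $G_B(\mathrm{Enc}_\rho(z))=F_B\big((z|_\varphi)_\varphi\big)$.

Define the *data* of a constraint $\varphi$ to be $w_\varphi$ and $U_\varphi$, together with the layers indexed by $P_v$ if $\varphi=\varphi_v$. The function $F_B$ is determined by the data of the constraints in $\mathrm{own}(B)$. Let $E(B,\varphi)$ be the event that $F_B$ depends on its argument indexed by $\varphi$.

**Claim 4.3** *Let $\varphi\in\mathrm{own}(B)$. Let $\mathcal S$ be a set of at most $tk$ constraints that contains $\mathrm{own}(B)\setminus\{\varphi\}$ but not $\varphi$. Conditioned on any values of the data of the constraints in $\mathcal S$, the event $E(B,\varphi)$ has probability at most $16^{t+2}t\delta$.*

**Proof:** Fix the other arguments of $F_B$, and an ordered pair $\sigma,\sigma'\in\mathrm{Sat}(\varphi)$. There are at most $16^{t+1}$ ways to do so. Under the conditioning, $G_B$ now reduces to a fixed DNF formula $H$ in the columns owned by $\varphi$. The pair $(w_\varphi,U_\varphi)$ retains its original distribution.

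It suffices to show that, with probability at most $16t\delta$, the formula $H$ is true under $\sigma$ and false under $\sigma'$. There are three cases.

*Table columns.* Write $U=U_\varphi$, and let $U[\sigma]$ denote $U$ with row $w_\varphi$ replaced by $\sigma$. If $H(U)=1$ and $H(U[\sigma'])=0$, then $w_\varphi$ is one of the at most $t$ rows read by the first term of $H$ that $U$ satisfies. Since $w_\varphi$ is independent of $U$,
$$\Pr[H(U)=1,\ H(U[\sigma'])=0]\le t/|W|\le t\delta .$$
The pair $(U[\sigma],w_\varphi)$ is distributed as $(U,w_\varphi)$ conditioned on row $w_\varphi$ being $\sigma$. That condition has probability at least $1/16$. Hence
$$\Pr[H(U[\sigma])=1,\ H(U[\sigma'])=0]\le16t\delta .$$

*A positive hint column.* Here $\varphi=\varphi_v$ and $H=\bigvee_{c\in J}x_{v,c}$ for a fixed set $J$. By the union-free property, some $i\in P_v$ lies in no set $P_{v'}$ with $\varphi_{v'}\in\mathcal S$. The layer $Y_i$ is therefore still random and independent of $w_\varphi$. By (2), $H$ can depend on $z_v$ only if $Y_i$ covers no cell of $J$ and $J$ has a cell on $w_\varphi$. By Lemma 3.1, this has probability at most $\delta$.

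*A negative hint column.* Here $\varphi=\varphi_v$ and $H=\bigvee_{c\in J}\bar x_{v,c}$. Condition on all the layers as well. If $\nu_{v,c}=1$ for all $c\in J$, then $H$ is false. Otherwise, fix a cell $c\in J$ with $\nu_{v,c}=0$. Then $H$ is true for both values of $z_v$ unless $c$ is on $w_\varphi$, which has probability $1/|W|\le\delta$. □ (Claim 4.3)

Let $Q$ be the set of constraints $\varphi$ for which some event $E(B,\varphi)$ occurs. Each type has at most $t$ owners. So if $|Q|\ge tk$, we can greedily find pairs $(B_1,\chi_1),\dots,(B_k,\chi_k)$ such that all the events $E(B_i,\chi_i)$ occur and
$$\chi_i\in\mathrm{own}(B_i)\setminus\bigcup_{j<i}\mathrm{own}(B_j)\qquad\text{for every }i. \tag{3}$$

Fix any sequence satisfying (3), and put $\mathcal S_i=\big(\bigcup_{j\le i}\mathrm{own}(B_j)\big)\setminus\{\chi_i\}$. The data of $\mathcal S_i$ determine the first $i-1$ events. By Claim 4.3, all $k$ events occur with probability at most $(16^{t+2}t\delta)^k$. There are at most $(t(6m)^t)^k$ sequences, so for large $N$,
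$$\Pr[|Q|\ge tk]\le\left(t^2\,6^t\,16^{t+2}\,m^{-2}\right)^k\le m^{-k}.$$

If $|Q|<tk$, then $\bigvee_BF_B$ depends only on the arguments indexed by $Q$. On $\mathrm{Sol}(\Phi)$, it therefore agrees with a function $g$ of the at most $4tk$ variables of these constraints. □ (Lemma 4.2)

## 5 Hardness of PAC Learning with Membership Queries

We now prove the following statement, from which Theorem 1.1 will follow.

**Theorem 5.1 (subsumes Th. 1.2)** *For all integer constants $d,C\ge1$, there is a randomized polynomial-time algorithm that maps a 3-CNF formula $\psi$ to an integer $n\ge|\psi|$, a circuit computing $f:\{0,1\}^n\to\{0,1\}$, and a sampler for a distribution $D$, with the following properties.*

1. *If $\psi$ is satisfiable, then $f$ equals a DNF formula with at most $n$ terms. Each term has at most four literals or only negative literals.*
2. *If $\psi$ is unsatisfiable, then every depth-$d$ circuit $h$ of size at most $n^C$ satisfies $\Pr_D[h=f]\le1/2+n^{-C}$.*
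3. *If $\psi$ is unsatisfiable, then with probability $1-o(1)$, every augmented depth-$d$ circuit $h$ of size at most $n^C$ satisfies $\Pr_D[h=f]\le1/2+2n^{-1/20}$.*

### 5.1 From Satisfiability to Learning

We start from a simple system $\Phi_\ell$ of size $N$ and set
$$\Phi_{i-1}=\mathrm{Lift}_{t_i,k_i}(\Phi_i),\qquad i=\ell,\dots,1 .$$
The learner sees the variables of $\Phi_0$.

**Parameters.** We choose the parameters in the order $i=1,2,\dots$, in $d$ phases. Put $p_0=1$. Phase $j$ consists of the next $p_{j-1}$ indices $i$, at which $t_i$ takes the values $p_{j-1},p_{j-1}-1,\dots,1$ in turn. Define
$$\lambda_i=\prod_{i'\le i}bt_{i'},\qquad k_i=2\lambda_i(2C+1),\qquad p_j=\sum_{i\text{ in phase }j}4t_ik_i .$$
Let $\ell$ be the total number of indices, and put $p=p_d$. Because $b$ is absolute, each quantity is defined in terms of earlier ones. All of them are constants depending only on $d$ and $C$, and $p_j\ge p_{j-1}$.

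Let $m_i$ be the size of $\Phi_i$. Then $m_0=m_i^{\lambda_i}=N^{\lambda_\ell}$. Put $n=16N^{\lambda_\ell}$. Since $n\le m_i^{2\lambda_i}$,
$$m_i^{-k_i}\le n^{-(2C+1)}. \tag{4}$$

**The first system.** Let $R=\lfloor0.9\log n\rfloor$ and $R'=R+p+1$. The system $\Phi_\ell$ has variables $y_i,y_i'$ and constraints $y_i\ne y_i'$ for $i\in[R']$. We add the designated always-true constraints and pad to size $N$. We identify the solutions with strings $y\in\{0,1\}^{R'}$.

Choose a uniformly random function $F_0:\{0,1\}^R\to\{0,1\}$, and put
$$F(y)=F_0(y_1,\dots,y_R)\oplus y_{R+1}\oplus\dots\oplus y_{R'} .$$
This is the only random choice made by the reduction.

**The target.** The system $\Phi_0$ has at most $m_0$ variables. Add dummy variables, which $f$ ignores, to bring their number to $n$. Define
$$f(z)=\begin{cases}1&\text{if }z\notin\mathrm{Sol}(\Phi_0),\\ F(y)&\text{if }z\in\mathrm{Sol}(\Phi_0)\text{ and }\ell\text{ successive decodings of }z\text{ give }y.\end{cases}$$
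A circuit for $f$ can be constructed in polynomial time, whether or not $\psi$ is satisfiable.

**The distribution.** Choose $y$ uniformly, and independently choose $\rho=(\rho_1,\dots,\rho_\ell)$, one independent encoding for each lift. Output
$$E_\rho(y)=\mathrm{Enc}_{\rho_1}\circ\dots\circ\mathrm{Enc}_{\rho_\ell}(y),$$
with the dummy variables set to 0. This defines $D$. We have $f(E_\rho(y))=F(y)$.

**Lemma 5.2** *Suppose that $\psi$ is unsatisfiable, and fix a depth-$d$ circuit with at most $n^C$ gates. With probability at least $1-n^{-C}$ over $\rho$, each of its gates, composed with $E_\rho$, depends on at most $p$ coordinates of $y$.*

**Proof:** Reveal $\rho_1,\rho_2,\dots$ in order. After $i$ steps, each gate defines a function on $\mathrm{Sol}(\Phi_i)$. We show that, unless an application of Lemma 4.2 fails, every gate of depth at most $j$ agrees with a $p_j$-junta on solutions at the end of phase $j$. For $j=0$, this holds for the input literals.

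Juntas remain juntas under the encodings, so in phase $j$ we need only consider gates of depth exactly $j$. By complementing, assume that such a gate is an OR. At the start of the phase, it agrees on solutions with an OR of $p_{j-1}$-juntas. This is a DNF formula of width at most $p_{j-1}$.

At step $i$ of the phase, the gate is the OR of the juntas collected so far and a DNF formula of width at most $t_i$. This formula is determined by $\rho_1,\dots,\rho_{i-1}$, so Lemma 4.2 applies to it with the fresh choice $\rho_i$. It yields a formula of width at most $t_i-1$ and one more $4t_ik_i$-junta. The earlier identities remain valid because encodings map solutions to solutions.

At the end of the phase the formula has width 0. The gate therefore agrees with a function of at most $p_j$ variables. There are at most $\ell n^C$ applications of Lemma 4.2 in all. By (4), the probability that one of them fails is at most $\ell n^{-C-1}\le n^{-C}$. □

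**Proof of Theorem 5.1:** *Part 1.* On $\mathrm{Sol}(\Phi_\ell)$, the function $F$ has a DNF formula with at most $2^{R'}$ terms and only negative literals, since $y_i=\overline{y'_i}$. Apply Lemma 4.1 $\ell$ times. We obtain a formula with only negative literals that equals $f$ on $\mathrm{Sol}(\Phi_0)$. Its number of terms is at most
$$2^{R'}K^\ell\le n^{0.9}\,\mathrm{polylog}(n)\le n/16 .$$
Now add one term for each falsifying assignment of each constraint of $\Phi_0$. There are at most $15m_0=15n/16$ such terms, and they accept exactly the non-solutions. The resulting formula equals $f$ everywhere.

*Part 2.* Call $\rho$ *good* for $h$ if the conclusion of Lemma 5.2 holds. For good $\rho$, the function $h\circ E_\rho$ ignores at least one of the $p+1$ bits $y_{R+1},\dots,y_{R'}$. Flipping that bit flips $F$, so the two functions agree on exactly half of the strings $y$. The other choices of $\rho$ contribute at most $n^{-C}$.

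*Part 3.* Put $T=\lfloor n^{1/4}\rfloor+1$. Let $\mathcal F$ be the family of functions on $\{0,1\}^R$ computed by a sequence of $T$ threshold and modular gates, with moduli at most $n$. Each gate may read the earlier gates and the monomials of degree at most $p$.

There are at most $(R+1)^p\le T$ such monomials, so each gate has at most $M=2T$ Boolean inputs. On $M$ inputs there are at most $2^{M^2}$ threshold functions and at most $n^{M+2}$ modular gates. Thus $|\mathcal F|\le2^{O(n^{3/4})}$.

By Hoeffding's inequality, a fixed function agrees with $F_0$ on more than a fraction $1/2+n^{-1/20}$ of the inputs with probability at most
$$\exp(-2n^{-1/10}2^R)\le\exp(-n^{4/5}).$$
So, with probability $1-o(1)$, no member of $\mathcal F$ does so. Fix such an $F_0$.

Let $h$ be an augmented circuit as in the statement. Fix a $\rho$ that is good for its lower part, and fix $y_{R+1},\dots,y_{R'}$. Each input and lower gate of $h$ is now a $p$-junta in $y_1,\dots,y_R$. It is therefore an integer combination of monomials of degree at most $p$.

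Substitute these combinations into the upper gates, and use one extra gate to copy or negate the output. This shows that the function
$$h(E_\rho(y))\oplus y_{R+1}\oplus\dots\oplus y_{R'}$$
lies in $\mathcal F$. Averaging over the fixed values gives
$$\Pr_D[h=f]\le1/2+n^{-1/20}+n^{-C}\le1/2+2n^{-1/20}. \qquad□$$

### 5.2 Consequences for Learning

**Proof of Theorem 1.1:** Suppose that a learner as in part 1 or part 2 exists. Choose an integer $C\ge\zeta+1$ such that it runs in time at most $n^C$ for large $n$.

Given $\psi$, apply Theorem 5.1 and run the learner for $n^C$ steps. Generate its examples with the sampler, and answer its queries with the circuit for $f$. Reject if it does not output a hypothesis of the required form. Otherwise, estimate the agreement of the hypothesis with $f$ on polynomially many fresh examples.

If $\psi$ is satisfiable, the simulation is faithful to an $n$-term DNF target. With probability at least $3/4$, the agreement is then at least $1-\epsilon$ in part 1, or at least $1/2+n^{-\zeta}$ in part 2.

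If $\psi$ is unsatisfiable, we use the fact that the hypothesis has at most $n^C$ gates. With probability $1-o(1)$, its agreement is at most $1/2+2n^{-1/20}$ in part 1, or at most $1/2+n^{-\zeta-1}$ in part 2.

The estimate distinguishes the two cases with probability $1-o(1)$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which gives $\mathsf{NP}=\mathsf{RP}$ by self-reducibility. □

Equivalence queries can be simulated by random examples without changing the hypothesis class [4]. So the theorem also rules out polynomial-time exact learning with membership and equivalence queries using these hypotheses, unless $\mathsf{NP}=\mathsf{RP}$.

A standard copying argument restricts the target further. Read-twice DNF formulae are properly learnable with queries [24], but a third occurrence of each variable suffices for hardness.

**Corollary 5.3** *Let $d$ and $\zeta$ be constants. If $\mathsf{NP}\neq\mathsf{RP}$, then DNF formulae in which each variable occurs at most three times cannot be learned in polynomial time with membership queries, over all distributions, by depth-$d$ circuits with error $1/2-n^{-\zeta}$.*

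**Proof:** Replace each variable $z_i$ of $f$ by $n$ copies $z_i^1,\dots,z_i^n$. Let $f^*$ equal 1 if the copies of some variable disagree, and equal $f$ otherwise. Duplicate the coordinates of $D$ in the same way.

If $\psi$ is satisfiable, write the $j$-th term of the formula for $f$ using the $j$-th copies. Add the terms $z_i^j\wedge\overline{z_i^{j+1}}$, with superscripts taken modulo $n$. This formula equals $f^*$, and each variable occurs in it at most three times.

Conversely, identifying the copies turns a hypothesis for $f^*$ into one for $f$, with the same error and no greater size or depth. Since $f^*$ has $n^2$ variables, the proof of Theorem 1.1 applies with a larger $C$. □

## 6 Conclusions and Open Problems

We have shown that, unless $\mathsf{NP}=\mathsf{RP}$, membership queries and hypotheses of any fixed depth do not together make DNF formulae learnable in polynomial time. This does not settle the question for general circuits, and our instances cannot settle it. Each lift is decoded by an OR of ANDs of two variables, so the target always has a circuit of size $O(n)$ and depth $O(\ell)$. This is why the reduction must depend on $d$.

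The natural next class is constant-depth circuits with polynomially many parity gates. It would also be interesting to obtain hardness for constant-depth hypotheses of size $2^{n^{\gamma}}$, for some $\gamma>0$. Finally, our distributions are far from uniform. We leave open whether constant-depth circuits can be learned under the uniform distribution, in quasi-polynomial time, by hypotheses of the same depth.
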